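\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\omega}
\newcommand{\coup}{\mathscr{C}}
\newcommand{\dnp}{d_{\mathcal{N}\!,p}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\eccout}{\operatorname{ecc}^{\operatorname{out}}}
\newcommand{\eccin}{\operatorname{ecc}^{\operatorname{in}}}
\newcommand{\nrm}[2]{\left\| #1 \right\|_{L^p(#2)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{Lower bounds for the network Gromov-Wasserstein distance\\ by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
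\maketitle

\begin{abstract}
We give an elementary proof of Chowdhury and M\'emoli's hierarchy of lower bounds for the Gromov-Wasserstein distance between networks, including the equalities that express these bounds through optimal transport on the real line. Earlier arguments lift couplings exactly, using analytic sets or disintegration. We round the weights, after which a finite sum of product measures does the lifting. The proof quotes nothing deeper than Tonelli's theorem and Minkowski's inequality, covers every $p\in[1,\infty]$, and works on arbitrary probability spaces. A two-node example shows that one sign in the original display, printed as an equality, must be read as an inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and related literature}

Two weighted, directed networks can be compared by coupling their nodes so that corresponding edge weights agree as closely as possible. This leads to the \emph{Gromov-Wasserstein (GW) distance}, introduced for metric measure spaces by M\'emoli \cite{Mem07,Mem11} and extended to symmetric weight functions by Sturm \cite{Stu12}. The optimization problem is nonconvex, so one often uses the \emph{First, Second, and Third Lower Bounds} of \cite{Mem07,Mem11} in its place.

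Chowdhury and M\'emoli \cite{CM19} developed the theory for general networks. Their main theorem on network invariants \cite[Theorem 24]{CM19} arranges the lower bounds in a hierarchy, and shows that each of the three is unchanged when the relevant data are pushed forward to $\R$. These equalities matter because transport on $\R$ has a closed-form solution. The hierarchy has since been extended to weights with values in a metric space \cite{BMNN24}, and refined by using several reference nodes at once \cite{HKW26}.

The difficult part of the theorem is to pass from a coupling on $\R^2$ back to a coupling of the networks. Given functions $f$ on $(X,\mu_X)$ and $g$ on $(Y,\mu_Y)$, the proofs known to us show that every coupling $\nu$ of $f_*\mu_X$ and $g_*\mu_Y$ is \emph{exactly} the image of a coupling of $\mu_X$ and $\mu_Y$. For discrete spaces this is due to Schmitzer and Schn\"orr \cite[Proposition 4.5]{SS13}. For Polish spaces, the argument in \cite[Lemma 28]{CM19} uses analytic sets and a lifting lemma of Varadarajan. The simplest complete argument we know disintegrates $\mu_X$ along $f$ and $\mu_Y$ along $g$, and then integrates the product of the conditional laws against $\nu$. Equivalently, it applies the gluing lemma twice. A recent account, which also allows group actions, is given by M\'emoli, Needham, and Nguyen \cite[Lemma 2.6 and Corollary 2.7]{MNN26}.

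A different line of work approximates transport plans on a grid. The \emph{block approximation} of Carlier, Duval, Peyr\'e, and Schmitzer \cite[Definition 2.9]{CDPS17} replaces a plan on each grid cell by a product measure, and preserves both marginals. It is used for $p=\infty$ in \cite{BCD23}; see also \cite[Lemma 5.4]{ACEL19} for the lifting of plans from a grid. The coupling in this paper is that known construction, applied to the level sets of $f$ and $g$.

\subsection{Contributions}

We observe that the hierarchy asserts only equalities of infima, so that exact lifting is unnecessary. It suffices to lift $\nu$ after rounding $f$ and $g$ to multiples of $\e$. This costs at most $2\e$ for every $p\in[1,\infty]$, and requires conditioning only on finitely many sets of positive measure (Lemma \ref{lem:round}). The hierarchy (Theorem \ref{thm:main}) follows by applying this lemma three times. No disintegration, gluing, duality, descriptive set theory, or existence of optimal couplings is used, and the node sets need no topology.

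Rounding also shows that the cost in the Third Lower Bound is measurable (Lemma \ref{lem:meas}), a point left implicit in \cite{CM19}. We prove every assertion of \cite[Theorem 24]{CM19} apart from one equality sign that is false as printed. There we prove the correct inequality and give a counterexample to equality (Remark \ref{rem:sign}).

\subsection{Organization of the paper}

Networks and the GW distance are recalled in \S\ref{sec:networks}. The hierarchy is stated and proved in \S\ref{sec:bounds}, and \S\ref{sec:discussion} compares the proof with its predecessors.

\subsection{Notation and basic terminology}

Fix $p\in[1,\infty]$. Products of probability spaces carry the product $\sigma$-field, which for Polish spaces is the Borel $\sigma$-field. The law of $f$ under $\mu$ is written $f_*\mu$. When $\mu(A)>0$, we put $\mu(\,\cdot\mid A):=\mu(\,\cdot\cap A)/\mu(A)$. For $f:X\to\R$ and $g:Y\to\R$, the expression $f-g$ means the function $(x,y)\mapsto f(x)-g(y)$. The coordinate functions on $\R^2$ are $s$ and $t$.

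If $h$ is bounded and measurable on the product of probability spaces $(U,\mu)$ and $(V,\nu)$, then $u\mapsto\nrm{h(u,\cdot)}{\nu}$ is measurable, and
\begin{equation}\label{eq:tonelli}
\nrm{h}{\mu\otimes\nu}=\nrm{\,u\mapsto\nrm{h(u,\cdot)}{\nu}}{\mu}.
\end{equation}
This is Tonelli's theorem, applied to $|h|^p$ if $p<\infty$, and to the indicators of the sets $\{|h|>r\}$ if $p=\infty$.

\section{Measure networks and their distance}\label{sec:networks}

\begin{definition}
A \emph{network} $(X,\w_X,\mu_X)$ consists of a probability space $(X,\mu_X)$ and a bounded measurable function $\w_X:X\times X\to\R$.
\end{definition}

The networks of \cite{CM19} are the special case in which $X$ is Polish and $\mu_X$ is a fully supported Borel measure.

Let $\coup(\mu_X,\mu_Y)$ be the set of \emph{couplings}, i.e.\ of probability measures on $X\times Y$ whose marginals are $\mu_X$ and $\mu_Y$. It contains $\mu_X\otimes\mu_Y$. For Borel probability measures $\alpha,\beta$ on $\R$ with bounded support, the \emph{Wasserstein distance} is
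\[
W_p(\alpha,\beta):=\inf_{\nu\in\coup(\alpha,\beta)}\nrm{s-t}{\nu}.
\]

\begin{definition}
Given networks $X$ and $Y$, regard $\w_X-\w_Y$ as the function $((x,y),(x',y'))\mapsto\w_X(x,x')-\w_Y(y,y')$ on $(X\times Y)^2$. The \emph{distortion} of a coupling $\mu$ and the \emph{network GW distance} are
\[
\dis_p(\mu):=\nrm{\w_X-\w_Y}{\mu\otimes\mu},
\qquad
\dnp(X,Y):=\frac12\inf_{\mu\in\coup(\mu_X,\mu_Y)}\dis_p(\mu).
\]
\end{definition}

In the Polish setting this infimum is attained, and \cite{CM19} writes it as a minimum. Only its value enters the hierarchy.

\section{Invariants and lower bounds}\label{sec:bounds}

\subsection{The hierarchy}

The \emph{size}, \emph{outgoing eccentricity}, and \emph{outgoing joint eccentricity} are given by
\begin{align*}
\size_p(X)&:=\nrm{\w_X}{\mu_X^{\otimes2}},\\
\eccout_{p,X}(x)&:=\nrm{\w_X(x,\cdot)}{\mu_X},\\
\eccout_{p,X,Y}(x,y)&:=\inf_{\nu\in\coup(\mu_X,\mu_Y)}\nrm{\w_X(x,\cdot)-\w_Y(y,\cdot)}{\nu}.
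\end{align*}
The \emph{incoming} versions $\eccin$ use $\w_X(\cdot,x)$ and $\w_Y(\cdot,y)$ instead. By \eqref{eq:tonelli}, the bounded function $\eccout_{p,X}$ is measurable, and its $L^p(\mu_X)$ norm is $\size_p(X)$.

\begin{theorem}[Hierarchy of lower bounds; cf.\ {\cite[Theorem 24]{CM19}}]\label{thm:main}
Let $X,Y$ be networks and $p\in[1,\infty]$. Write $\coup:=\coup(\mu_X,\mu_Y)$ and
\[
C(x,y):=W_p\big(\w_X(x,\cdot)_*\mu_X,\ \w_Y(y,\cdot)_*\mu_Y\big).
\]
Then
\begin{align}
2\dnp(X,Y)
&\geq\inf_{\mu,\nu\in\coup}\nrm{\w_X-\w_Y}{\mu\otimes\nu}\tag{Bi}\label{Bi}\\
&\geq\inf_{\mu\in\coup}\nrm{\eccout_{p,X,Y}}{\mu}\tag{TLB}\label{TLB}\\
&=\inf_{\mu\in\coup}\nrm{C}{\mu}\tag{$\R$-TLB}\label{RTLB}\\
&\geq\inf_{\mu\in\coup}\nrm{\eccout_{p,X}-\eccout_{p,Y}}{\mu}\tag{FLB}\label{FLB}\\
&=W_p\big((\eccout_{p,X})_*\mu_X,\ (\eccout_{p,Y})_*\mu_Y\big)\tag{$\R$-FLB}\label{RFLB}\\
&\geq|\size_p(X)-\size_p(Y)|,\tag{SzLB}\label{SzLB}\\[1ex]
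2\dnp(X,Y)
&\geq\inf_{\sigma\in\coup(\mu_X^{\otimes2},\mu_Y^{\otimes2})}\nrm{\w_X-\w_Y}{\sigma}\tag{SLB}\label{SLB}\\
&=W_p\big((\w_X)_*\mu_X^{\otimes2},\ (\w_Y)_*\mu_Y^{\otimes2}\big).\tag{$\R$-SLB}\label{RSLB}
\end{align}
The same holds for the incoming versions of the eccentricities and of $C$.
\end{theorem}

\begin{remark}[A corrected sign]\label{rem:sign}
The display in \cite{CM19} has an equality between \eqref{Bi} and \eqref{TLB}, although the accompanying proof speaks only of an inequality. In \eqref{TLB} the coupling $\nu$ may depend on $(x,y)$, and this can strictly lower the value. Take $X=Y=\{0,1\}$ with uniform measures, and
\[
\w_X(x,x')=|x-x'|,\qquad \w_Y(y,y')=y'.
\]
Every row of either matrix has the uniform law on $\{0,1\}$, so $C=0$ and \eqref{TLB} vanishes. For fixed $(x',y')$, however, $|\w_X-\w_Y|$ does not depend on $y$, and equals $1$ for one value of $x$ and $0$ for the other. Hence \eqref{Bi} equals $2^{-1/p}$, read as $1$ when $p=\infty$. For $p=2$ and compact metric measure spaces, the gap between these two quantities is studied by Hur, Khoo, and Wang \cite[Theorem 3.4 and Example 3.6]{HKW26}.
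\end{remark}

\subsection{Rounding and the proof of the hierarchy}

Given $\e>0$, write $[a]:=\e\lfloor a/\e\rfloor$ for $a\in\R$. Rounding errors lie in $[0,\e)$, so any two of them differ by less than $\e$. Thus, for bounded measurable $f,g$ and any probability measure $\mu$ on the product of their domains,
\begin{equation}\label{eq:error}
\Big|\,\nrm{f-g}{\mu}-\nrm{[f]-[g]}{\mu}\Big|\leq\e.
\end{equation}

\begin{lemma}[Rounding lemma]\label{lem:round}
Let $f$ and $g$ be bounded measurable real functions on probability spaces $(X,\mu_X)$ and $(Y,\mu_Y)$. Then
\[
\inf_{\mu\in\coup(\mu_X,\mu_Y)}\nrm{f-g}{\mu}
=W_p(f_*\mu_X,g_*\mu_Y)
\geq\Big|\,\nrm{f}{\mu_X}-\nrm{g}{\mu_Y}\Big|.
\]
\end{lemma}

\begin{proof}
Under any coupling $\mu$, the law of $(f(x),g(y))$ couples $f_*\mu_X$ and $g_*\mu_Y$. So the infimum is at least $W_p(f_*\mu_X,g_*\mu_Y)$.

Conversely, fix $\nu\in\coup(f_*\mu_X,g_*\mu_Y)$ and $\e>0$. For $i,j\in\e\mathbb{Z}$, put
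\[
A_i:=\{[f]=i\},\qquad B_j:=\{[g]=j\},\qquad m_{ij}:=\nu\big(\{[s]=i,\ [t]=j\}\big).
\]
The marginals of $\nu$ give $\sum_j m_{ij}=\mu_X(A_i)$ and $\sum_i m_{ij}=\mu_Y(B_j)$. In particular, $m_{ij}>0$ only if $A_i$ and $B_j$ have positive measure, so we may form the finite sum
\begin{equation}\label{eq:block}
\mu:=\sum_{m_{ij}>0}m_{ij}\;\mu_X(\,\cdot\mid A_i)\otimes\mu_Y(\,\cdot\mid B_j).
\end{equation}
Summing over $j$ shows that the first marginal of $\mu$ is $\sum_i\mu_X(\,\cdot\cap A_i)=\mu_X$. Likewise the second is $\mu_Y$. Since $\mu(A_i\times B_j)=m_{ij}$, the pair $([f],[g])$ has the same law under $\mu$ as $([s],[t])$ has under $\nu$. Two uses of \eqref{eq:error} give
\[
\nrm{f-g}{\mu}\leq\nrm{[f]-[g]}{\mu}+\e=\nrm{[s]-[t]}{\nu}+\e\leq\nrm{s-t}{\nu}+2\e.
\]
As $\nu$ and $\e$ were arbitrary, the equality follows.

The final inequality is Minkowski's, because $\nrm{f}{\mu}=\nrm{f}{\mu_X}$ and $\nrm{g}{\mu}=\nrm{g}{\mu_Y}$ for every coupling $\mu$.
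\end{proof}

Taking $f=\w_X(x,\cdot)$ and $g=\w_Y(y,\cdot)$, we obtain, for every $(x,y)$,
\begin{equation}\label{eq:rows}
\eccout_{p,X,Y}(x,y)=C(x,y)\geq\big|\eccout_{p,X}(x)-\eccout_{p,Y}(y)\big|.
\end{equation}
The only role of the next lemma is to confirm that the norms in \eqref{TLB} and \eqref{RTLB} are defined.

\begin{lemma}[Measurability]\label{lem:meas}
The function $C=\eccout_{p,X,Y}$ is measurable on $X\times Y$.
\end{lemma}

\begin{proof}
By \eqref{eq:error}, rounding $\w_X$ and $\w_Y$ changes $\eccout_{p,X,Y}$ by at most $\e$ everywhere. We may therefore assume that both take values in a finite set $S$. The laws $\alpha_x$ of $\w_X(x,\cdot)$ and $\beta_y$ of $\w_Y(y,\cdot)$ are then vectors in $\R^S$, measurable in $x$ and $y$ by Tonelli's theorem.

For $q\geq0$, the probability vectors $\nu$ on $S\times S$ with $\nrm{s-t}{\nu}\leq q$ form a compact polytope. (For $p=\infty$, the constraint says that certain entries vanish.) Their pairs of marginals thus form a compact set $K_q\subseteq\R^S\times\R^S$. Finally, $C(x,y)<r$ if and only if $(\alpha_x,\beta_y)\in K_q$ for some rational $q\in[0,r)$.
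\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Restricting to $\nu=\mu$ gives the inequality \eqref{Bi}. For any $\mu,\nu\in\coup$, Equation \eqref{eq:tonelli} gives
\[
\nrm{\w_X-\w_Y}{\mu\otimes\nu}
=\nrm{\,(x,y)\mapsto\nrm{\w_X(x,\cdot)-\w_Y(y,\cdot)}{\nu}}{\mu}
\geq\nrm{\eccout_{p,X,Y}}{\mu},
\]
so \eqref{Bi} $\geq$ \eqref{TLB}. Taking $L^p(\mu)$ norms in \eqref{eq:rows}, and then the infimum over $\mu$, gives \eqref{TLB} $=$ \eqref{RTLB} $\geq$ \eqref{FLB}. Lemma \ref{lem:round} with $f=\eccout_{p,X}$ and $g=\eccout_{p,Y}$ states that \eqref{FLB} $=$ \eqref{RFLB} $\geq$ \eqref{SzLB}.

If $\mu\in\coup$, then reordering the coordinates as $(x,x',y,y')$ turns $\mu\otimes\mu$ into a coupling of $\mu_X^{\otimes2}$ and $\mu_Y^{\otimes2}$. This gives the inequality \eqref{SLB}. Lemma \ref{lem:round} on $X^2$ and $Y^2$, with $f=\w_X$ and $g=\w_Y$, gives \eqref{SLB} $=$ \eqref{RSLB}.

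For the incoming versions, transpose both weight functions. This swaps the two factors of $(X\times Y)^2$, so it preserves $\dnp$ and \eqref{Bi}. It also preserves $\size_p$, and it turns outgoing quantities into incoming ones.
\end{proof}

\section{Discussion}\label{sec:discussion}

The inequalities in Theorem \ref{thm:main} are obtained as in \cite{Mem07,Mem11,CM19}. The simplification concerns the three equalities.

The argument for them in \cite{CM19} shows that the image of $f\times g$ is analytic, and then invokes Varadarajan's lemma to find a measure on $X\times Y$ with image $\nu$. That lemma does not control the marginals of the measure it produces: if $f$ and $g$ are constant, every probability measure on $X\times Y$ has the required image. Disintegration, as in \cite{MNN26}, does give the correct marginals. It relies on the existence of regular conditional probabilities, on their concentration on the fibers of $f$ and $g$, and on the measurability of the product kernel. The finite sum \eqref{eq:block} replaces all of this, and its marginals are checked by summing the rows and columns of a matrix.

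Rounding does not conceal an exact lifting theorem, because Lemma \ref{lem:round} remains true where exact lifting fails. A classical construction shows this.

\begin{example}[No exact lift]
Partition $[0,1]$ into two sets $X$ and $Y$ of outer Lebesgue measure one, such as a Bernstein set and its complement. Give each the trace of the Borel $\sigma$-field, and define both $\mu_X(B\cap X)$ and $\mu_Y(B\cap Y)$ to be the Lebesgue measure of the Borel set $B\subseteq[0,1]$. The inclusions $f$ and $g$ into $\R$ have the same law, so the infimum in Lemma \ref{lem:round} is zero. Yet $f(x)\neq g(y)$ for all $(x,y)\in X\times Y$, so the diagonal coupling of the two laws has no lift.
\end{example}

Exact lifting is thus a stronger statement than the hierarchy requires, and it is the only step of the earlier proofs for which a regularity assumption on the node sets is essential.

\end{document}
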